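\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{cond}{Conditions}
\newtheorem{assum}{Assumptions}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{\LARGE \bf When Delays Make Ratio Consensus Exact in Finite Time:\\ Undirected and Out-Regular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ratio consensus, in which every node splits its values equally among itself and its out-neighbors, converges asymptotically to the average despite bounded time-varying link delays. We ask whether the delays can make it reach the average exactly, in finitely many steps and for all initial values, with no change to the protocol. We settle this for strongly connected digraphs that are out-regular or undirected. If every out-degree is $D$, suitable delays exist if and only if every prime factor of $\kappa$ divides $D+1$, where $\kappa$ is the greatest common divisor of the numbers of spanning trees oriented toward the individual nodes. Thus they exist on every directed ring, and on an undirected ring exactly when its size is a power of three. For undirected graphs the criterion is a similar divisibility condition together with a condition on the degrees of neighbors. For other digraphs we give necessary conditions and sufficient conditions. Under the sufficient conditions, independent delays that are uniform on a large enough range produce the exact average in finite time almost surely. If each node sends to one random out-neighbor per step, this happens on every strongly connected digraph. The results assume exact arithmetic, and we do not bound the time or the delay range required.
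\end{abstract}

\section{INTRODUCTION}

Linear iterations are the standard way for the components of a network to average their initial values without a coordinator. On a directed graph the usual method is ratio consensus, also called push-sum \cite{Kempe,DGH}. Each node runs two copies of a mass-preserving iteration and divides one by the other. Hadjicostis and Charalambous \cite{HC} showed that this method tolerates time-varying delays. If each node adds in every message when it arrives, then the ratios tend to the average for every bounded sequence of delays.

Their proof uses a theorem of Wolfowitz \cite{Wolfowitz} to show that long products of the update matrices are \emph{close} to rank one. In their simulations convergence becomes slower as the delay bound grows. Other work has given geometric rates under bounded delays \cite{TR}, and has expressed the rate of randomized ratio consensus through Lyapunov exponents \cite{GG,GS}. Here we ask whether one of the products can have rank \emph{exactly} one. If so, a suitable sequence of delays gives every node the exact average after finitely many steps, even where the same protocol without delays converges only asymptotically.

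Known routes to finite-time averaging change the protocol. One route has each node recover the limit from a linear recurrence satisfied by its past values \cite{SH,CYY}. Stopping rules such as \cite{Prakash} return an approximation. Another route designs time-varying weights or graphs \cite{HJOV,Nguyen}. Closest to our question are two papers on nonnegative weights. Shi, Li, Johansson and Johansson \cite{Shi} proved that symmetric gossip among $n$ nodes can finish in finite time if and only if $n$ is a power of two, while asymmetric gossip on a complete graph always can. Hendrickx, Shi and Johansson \cite{HSJ} allowed arbitrary stochastic matrices with positive diagonals. They proved that finite-time consensus is then possible on every connected undirected graph, but impossible on digraphs without an even cycle and on directed rings with at least three nodes.

In this paper the weights are the equal-splitting weights of \cite{HC}, and on a fixed digraph only the delays vary. We find two obstructions to exactness, both arithmetic. The first comes from the prime factors of the spanning tree counts, and the second from the prime powers in the denominators of the weights. Our main result is that on undirected graphs and on out-regular digraphs there is no other obstruction. In particular, delays achieve on every directed ring what no choice of weights with positive diagonals achieves without them. The sufficiency proof first steers the values $q$-adically until every node has held integers in all residue classes of a large modulus. An inverse theorem of additive combinatorics then shows that the values the nodes can reach nearly fill a common arithmetic progression.

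Section~\ref{sec:prelim} collects notation and background. Section~\ref{sec:model} describes the model and its time reversal. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:random} treats random delays and changing links, and Section~\ref{sec:concl} concludes.

\section{NOTATION AND PRELIMINARIES}\label{sec:prelim}

\subsection{Notation}

Throughout, $\mathcal G$ is a strongly connected digraph without self-loops on $\V=\{1,\dots,n\}$, $n\ge2$. A link $j\to l$ lets $j$ send to $l$, and $\mathcal N_j^+$ is the set of out-neighbors of $j$. The digraph is \emph{out-regular} if all sets $\mathcal N_j^+$ have the same size, and \emph{undirected} if the reverse of each link is a link. Cycles are directed and simple. Two opposite links form a cycle of length two. For a set $T$ of links, $A_T$ is the $n\times n$ matrix whose $(j,l)$ entry is $1$ if $j\to l$ is in $T$ and $0$ otherwise. We write $e_j$ for the coordinate vectors and $\one$ for their sum.

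To treat fixed and changing topologies together, we give each node $j$ a family $\mathcal F_j$ of admissible recipient sets. These are subsets of $\mathcal N_j^+$, all of the same size $D_j\ge1$, whose union is $\mathcal N_j^+$. The digraph with these families is called a \emph{network}. A \emph{fixed topology} is the case $\mathcal F_j=\{\mathcal N_j^+\}$. We put
\[
b_j=1+D_j,\qquad N=\lcm(b_1,\dots,b_n).
\]
For a prime $q\mid N$, let
\[
S_q=\{j:\ q\nmid N/b_j\}.
\]
These are the nodes whose $b_j$ contains the highest power of $q$. A \emph{$q$-component} is a strongly connected component of the subgraph induced by $S_q$.

\subsection{The Laplacian Lattice}

Let $\mathcal L$ be the group generated by the vectors
\[
\ell_{j,F}=D_je_j-\sum_{l\in F}e_l,\qquad j\in\V,\ F\in\mathcal F_j .
\]

\begin{lem}\label{lem:max}
There is a constant $C_0$, depending only on the network, with the following property. If $f\in\R^n$, $c\ge0$, and $\ell_{j,F}^Tf\ge-c$ for all $j$ and $F$, then $\max_jf_j-\min_jf_j\le C_0c$.
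\end{lem}

\begin{proof}
Subtract a constant so that $\min_j f_j=0$. Then $f_l\le D_jf_j+c$ for every link $j\to l$. Every node is reached from a minimizer by a path with fewer than $n$ links.
\end{proof}

The case $c=0$ shows that $\mathcal L$ has rank $n-1$. It therefore has finite index in the group $\Z_0^n$ of integer vectors with zero sum, and we denote this index by $\kappa$. For a fixed topology, $\kappa$ is the greatest common divisor, over all nodes, of the number of spanning trees oriented toward that node \cite[Lemma~2.9 and Theorem~2.10]{FL}. For a fixed undirected graph it is the number of spanning trees, and $\Z_0^n/\mathcal L$ is the sandpile group.

\subsection{Sets of Integers with Small Sumset}

Finite nonempty sets $X,Y\subset\Z$ satisfy $|X+Y|\ge|X|+|Y|-1$. We use the version of Freiman's $3k-4$ theorem for distinct summands, due to Lev and Smeliansky \cite{LS} and Stanchescu \cite{Stan}; see \cite[Ch.~7]{Gryn}.

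\begin{theorem}[\cite{LS,Stan}]\label{thm:freiman}
Let $X,Y\subset\Z$ be finite and nonempty, with $|X+Y|=|X|+|Y|-1+h$ and $h\le\min(|X|,|Y|)-3$. Then $X$ and $Y$ lie in arithmetic progressions with the same difference that have at most $|X|+h$ and $|Y|+h$ terms, respectively.
\end{theorem}

\section{Modeling Delays and Exact Convergence}\label{sec:model}

\subsection{Ratio Consensus with Delays}

A \emph{schedule} specifies, for each step $k\ge0$ and each node $j$, a set $F_j[k]\in\mathcal F_j$ and a finite integer delay $\tau_{lj}[k]\ge0$ for each $l\in F_j[k]$. The iteration of \cite{HC} is
\begin{equation}\label{eq:iter}
x_j[k+1]=\frac{x_j[k]}{b_j}+\sum_{(i,s):\ j\in F_i[s],\ s+\tau_{ji}[s]=k}\frac{x_i[s]}{b_i}.
\end{equation}
Two copies $y$ and $z$ are run with the same schedule, from $y[0]=y_0\in\R^n$ and $z[0]=\one$. Since $z_j[k]\ge b_j^{-k}$, the ratios $\mu_j[k]=y_j[k]/z_j[k]$ are defined. Let $\mu^*=\one^Ty_0/n$. The schedule \emph{settles} $y_0$ if $\mu_j[k]=\mu^*$ for all $j$ and all sufficiently large $k$.

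A \emph{block} of length $K\ge1$ is a schedule for the steps $0,\dots,K-1$ that leaves nothing in transit, that is, $k+\tau_{lj}[k]\le K-1$ for every message. It acts as $x[K]=Wx[0]$ for a rational column stochastic matrix $W$. Concatenating blocks multiplies their matrices. A block is \emph{exact} if $W$ has rank one. Equivalently, its columns are equal, or it annihilates every vector with zero sum.

\begin{lem}\label{lem:block}
If a block satisfies $W(y_0-\mu^*\one)=0$, then every schedule that begins with it settles $y_0$. Conversely, if some schedule settles $y_0$, then such a block exists.
\end{lem}

\begin{proof}
The vector $x=y-\mu^*z$ obeys \eqref{eq:iter}, and $\mu_j[k]=\mu^*$ if and only if $x_j[k]=0$. This gives the first claim. Conversely, let $x[k]=0$ for $k\ge K$. Messages sent from step $K$ on carry zero, so we may set their delays to zero without changing $x$. Now cut the schedule at a time after $K$ by which all earlier messages have arrived.
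\end{proof}

\subsection{Reversing Time}

A \emph{play} from a vector $u=u(0)$ is a finite sequence of steps of the following kind. Each node $j$ picks $F\in\mathcal F_j$ and \emph{reads} from each $l\in F$ a value $h_l$ that $l$ holds now or has held before. Then, simultaneously for all $j$,
\begin{equation}\label{eq:play}
u_j(t+1)=\frac1{b_j}\Big(u_j(t)+\sum_{l\in F}h_l\Big).
\end{equation}
This is the classical agreement iteration with outdated values \cite{TBA}. Once the sets $F$ and the ages of the values read are fixed, a play is linear in $u$ and commutes with adding a constant to all values.

Fix a block of length $K$ and a vector $u$. Let $u_j(t)$ be the contribution to $u^Tx[K]$ of a unit of mass located at node $j$ at time $K-t$. By \eqref{eq:iter}, these numbers obey \eqref{eq:play} with
\[
F=F_j[k],\qquad h_l=u_l(t-\tau_{lj}[k]),\qquad k=K-1-t .
\]
The condition that defines a block becomes $\tau_{lj}[k]\le t$. Hence blocks and plays correspond to each other, and $u(K)=W^Tu$. Plays are easier to work with, because an old value can be read any number of times or not at all.

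\section{Reaching the Exact Average in a Digraph}\label{sec:main}

\begin{cond}
We consider three properties of a network.
\begin{enumerate}
\item[(C1)] Every prime factor of $\kappa$ divides $N$.
\item[(C2)] For every prime $q\mid N$, every $q$-component contains a set $T$ of links with $q\mid\det(I+A_T)$.
\item[(C3)] For every prime $q\mid N$, either $S_q=\V$ or every $q$-component contains a cycle of even length.
\end{enumerate}
\end{cond}

Condition (C2) fails if some $q$-component is a single node. Condition (C3) implies (C2). Indeed, if $S_q=\V$, let $T$ join each $j$ to one set of $\mathcal F_j$; then $(I+A_T)\one\equiv0\pmod q$. If $\Gamma$ is an even cycle, then $(I+A_\Gamma)\sigma=0$ for an \emph{alternating vector} $\sigma$ of $\Gamma$, which takes the values $1$ and $-1$ alternately along $\Gamma$ and is zero elsewhere.

\begin{theorem}\label{thm:main}
Consider ratio consensus \eqref{eq:iter} on a network.
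\begin{enumerate}
\item[(a)] If (C1) or (C2) fails, there are nodes $i\ne j$ such that no schedule settles $y_0=e_i-e_j$. Moreover, almost every $y_0\in\R^n$ is settled by no schedule.
\item[(b)] If (C1) and (C3) hold, there is an exact block. Hence one schedule with bounded delays settles every $y_0$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:iff}
Let the topology be fixed.
\begin{enumerate}
\item[(i)] If every out-degree equals $D$, then some schedule settles every $y_0$ if and only if every prime factor of $\kappa$ divides $D+1$.
\item[(ii)] If $\mathcal G$ is undirected, then some schedule settles every $y_0$ if and only if every prime factor of the number of spanning trees divides $N$ and, for every prime $q\mid N$, each node of $S_q$ has a neighbor in $S_q$.
\end{enumerate}
\end{cor}

\begin{proof}
In (i) we have $N=D+1$ and $S_q=\V$ for all $q\mid N$. In (ii) a $q$-component is either a single node or contains a cycle of length two.
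\end{proof}

Before proving the theorem, we show an exact block that can be checked by hand.

\begin{exam}\label{ex:triangle}
On the directed ring $1\to2\to3\to1$ all weights are $1/2$. Without delays the update matrix is invertible, so only constant initial vectors are settled. Use instead the following delays.
\[
\begin{array}{c|ccccc|ccccc}
k&0&1&2&3&4&5&6&7&8&9\\\hline
1\to2&1&3&0&0&0&2&0&0&1&0\\
2\to3&1&0&0&0&0&1&3&0&0&0\\
3\to1&2&0&0&1&0&1&0&0&0&0
\end{array}
\]
The two halves are blocks, with matrices
\[
W_1=\frac1{32}\begin{pmatrix}10&16&10\\13&7&13\\9&9&9\end{pmatrix},\qquad
W_2=\frac1{32}\begin{pmatrix}9&9&9\\10&10&16\\13&13&7\end{pmatrix}.
\]
Every column of $W_2W_1$ is $(288,374,362)^T/1024$. From step $10$ on, all three ratios equal the average, whatever the initial values and the later delays.
\end{exam}

Part (b) rests on two propositions. Call a play \emph{$Q$-complete} if its initial and final vectors are integral and every node has held an integer in every residue class modulo $Q$. Other values held during the play need not be integers.

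\begin{prop}\label{prop:finish}
Assume (C1). There is a power $Q$ of $N$, depending only on the network, such that every $Q$-complete play can be continued to a constant vector.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:finish}]
The constants in $O(\cdot)$ below depend only on the network, and not on $Q$ or the play. We take $Q\ge N^2$ large compared with all of them. A finite set $X\subset\Z$ is called \emph{$d$-dense} if it consists of all but $O(1)$ terms of an arithmetic progression with difference $d\ge1$. A large $d$-dense set contains two consecutive terms, so $d$ is its smallest gap.

\noindent(i) \emph{Saturation.} Let $H_j$ be the set of integers that node $j$ has held, and let $\Sigma_{j,F}=\sum_{l\in F}H_l$ (a sumset). A \emph{move} of node $j$ is a transition $a\mapsto(a+s)/b_j$ between integers, with $s\in\Sigma_{j,F}$ for some $F\in\mathcal F_j$. Each $\Sigma_{j,F}$ meets every class modulo $Q$, so every node always has a move.

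All values lie between the smallest and largest initial values. We can therefore continue the play by moves until $\sum_j|H_j|$ is as large as possible. From then on the sets $H_j$ are fixed, and the nodes can move independently of each other. Let $R_j$ be the set of integers that $j$ can reach from its current value by zero or more moves. Then $R_j$ is closed under moves, and $R_j\subseteq H_j$ by maximality. A single move reaches every class modulo $Q/b_j$, so $R_j$ meets all these classes.

\noindent(ii) \emph{Counting.} Fix $j$ and $F$, and write $b,D,R,\Sigma$ for $b_j,D_j,R_j,\Sigma_{j,F}$. Let $R^r$ and $\Sigma^r$ be the parts of $R$ and $\Sigma$ in the class $r$ modulo $b$. Each has at least $Q/N^2$ elements. The set $B_r=(R^r+\Sigma^{-r})/b$ lies in $R$, so
\begin{equation}\label{eq:class}
|R|\ \ge\ |B_r|\ \ge\ |R^r|+|\Sigma^{-r}|-1 .
\end{equation}
Sum over the $b$ classes and use $|\Sigma|\ge\sum_{l\in F}|H_l|-(D-1)$. This gives
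\begin{equation}\label{eq:chain}
D|H_j|\ \ge\ D|R|\ \ge\ |\Sigma|-b\ \ge\ \sum_{l\in F}|H_l|-2D .
\end{equation}
Since this holds for all $j$ and $F$, Lemma~\ref{lem:max} gives $|H_l|=m+O(1)$ for all $l$, where $m=\min_l|H_l|\ge Q$. Then \eqref{eq:chain} gives
\[
|R|=m+O(1),\qquad |\Sigma|=Dm+O(1).
\]
The differences between the two ends of \eqref{eq:class} are nonnegative and add up to $D|R|-|\Sigma|+b=O(1)$. So both inequalities in \eqref{eq:class} are equalities up to $O(1)$, for every $r$.

\noindent(iii) \emph{Structure at one node.} Theorem~\ref{thm:freiman} now applies to $R^r$ and $\Sigma^{-r}$ with $h=O(1)$. These sets are dense with a common difference. That difference is the smallest gap of $R^r$, so it has the form $bd_r$ with $d_r$ an integer. It follows that $B_r$ is $d_r$-dense. Each $B_r$ omits only $O(1)$ elements of $R$. Hence $B=\bigcap_rB_r$ is large and $d_r$-dense for every $r$, and all the $d_r$ have the same value $d$.

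The set $R^r$ is large and $bd$-dense, and all but $O(1)$ of its elements lie in $B$. So it lies in the class of $B$ modulo $d$, and within $O(d)$ of the interval spanned by $B$. Therefore $R$ is $d$-dense. In particular $d$ does not depend on $F$.

Since $R$ meets every class modulo $N$, we have $\gcd(d,N)=1$. The progression spanned by $R$ thus runs cyclically through all classes modulo $b$, and so
\[
\min R^r=\min R+O(d),\qquad \max R^r=\max R+O(d).
\]
We have $\Sigma^{-r}\subseteq\{ba'-a:\ a'\in R\}$ for every $a\in R^r$. Taking for $a$ the two extreme elements of $R^r$, we obtain
\begin{equation}\label{eq:sigma}
\Sigma\ \subseteq\ (D\min R+d\Z)\cap[\,D\min R-O(d),\ D\max R+O(d)\,].
\end{equation}
Both sides have $Dm+O(1)$ elements. Consequently,
\begin{equation}\label{eq:stay}
Da\in\Sigma\quad\text{for all but $O(1)$ elements $a\in R$.}
\end{equation}

\noindent(iv) \emph{Comparing nodes.} Write $d(j)$ for the difference found at node $j$. If $l\in F\in\mathcal F_j$, then $\Sigma_{j,F}$ contains a translate of $H_l$. By \eqref{eq:sigma}, $H_l$ lies in one class modulo $d(j)$, and so $d(j)\mid d(l)$. By strong connectivity all $d(j)$ have the same value $d$, and $H_l\subseteq u_l(0)+d\Z$ for every $l$.

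Now \eqref{eq:sigma} gives $\ell_{j,F}^Tu(0)\equiv0\pmod d$ for all $j$ and $F$. Since $\kappa(e_i-e_j)\in\mathcal L$, it follows that $d\mid\kappa(u_i(0)-u_j(0))$ for all $i,j$. By (C1) and $\gcd(d,N)=1$, we have $\gcd(d,\kappa)=1$. So all the sets $R_j$ lie in the same class modulo $d$.

Again by \eqref{eq:sigma},
\[
\sum_{l\in F}\min R_l\ \ge\ \min\Sigma_{j,F}\ \ge\ D_j\min R_j-O(d).
\]
Lemma~\ref{lem:max}, applied to $f_j=-\min R_j$, shows that these minima differ by $O(d)$. The sets $R_j$ are $d$-dense of size $m+O(1)$, so they have $m-O(1)$ elements in common. By \eqref{eq:stay}, some common element $a$ satisfies $D_ja\in\Sigma_{j,F}$ for all $j$ and $F$. Each node moves to $a$ and then stays there by reading the sum $D_ja$.
\end{proof}

\begin{prop}\label{prop:start}
Assume (C3). For every nonconstant $u\in\Q^n$ and every power $Q$ of $N$, there are a rational $\lambda\ne0$ and a $Q$-complete play from $\lambda u$.
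\end{prop}

The difficulty is that each step divides by $b_j$, so denominators normally keep growing. We control them by working in the $q$-adic topologies.

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Let $\Q_N=\prod_{q\mid N}\Q_q$ and $\Z_N=\prod_{q\mid N}\Z_q$ be the products of the $q$-adic fields and of their rings of integers. All limits in this proof are taken in $\Q_N$, where $N^k\to0$. The nonzero rationals are dense in $\Q_N$, and the positive integers are dense in $\Z_N$. We regard each $\Q_q$ as a subset of $\Q_N$, with zeros in the other factors. Plays make sense with values in $\Q_N$.

A \emph{position} $(x,H)$ consists of a current vector $x\in\Q_N^n$ and a finite list $H_j$ of elements of $\Q_N$ for each node $j$. It is \emph{attainable from} $w\in\Q_N^n$ if there are nonzero rationals $\lambda_i\to0$ and plays from $\lambda_iw$ such that the final vectors tend to $x$, and each entry of $H_j$ is a limit of values held by $j$ in these plays. The following operations preserve attainability:
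\begin{itemize}
\item adding $0$ to the lists, since the initial values tend to $0$;
\item deleting list entries, or adding current values to the lists;
\item making a step \eqref{eq:play} that reads current values or list entries;
\item passing to an entrywise limit, by a diagonal argument;
\item multiplying everything by an element of $\Q_N$, by density of the nonzero rationals.
\end{itemize}

Let $\X=\prod_{q\mid N}\Q_q^{S_q}\subseteq\Q_N^n$, and let $\Pi$ be the coordinate projection onto $\X$. A vector in $\X$ has one \emph{part} in $\Q_q^C$ for each $q$ and each $q$-component $C$. The \emph{norm} of a part is the largest $q$-adic absolute value of its entries. Call the lists $H$ \emph{free for} $w$ if $(x,H)$ is attainable from $w$ for every $x\in\X$. Let $H^0$ be the lists that contain only $0$.

\noindent(i) \emph{Available linear maps.} Let $T$ be a set of links with at most one link leaving each node. In a \emph{$T$-step}, node $j$ reads the current value of $l$ if $j\to l$ is in $T$, and all other values read are $0$. This step acts as $N^{-1}\Delta(I+A_T)$, where $\Delta=\diag(N/b_j)$. Let $\mathcal M$ be the closure of the set of products of the matrices $\Delta(I+A_T)$. It is a semigroup. If $(x,H^0)$ is attainable and $M\in\mathcal M$, then so is $(Mx,H^0)$.

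The integer $N/b_j$ is a $q$-adic unit exactly when $j\in S_q$. Hence $\Delta^{k!}\to\Pi$, and
\begin{equation}\label{eq:limit}
\Pi(I+A_T)=\lim_{k\to\infty}\Delta^{k!-1}\cdot\Delta(I+A_T)\ \in\ \mathcal M .
\end{equation}
Let $T$ be a single link $j\to l$. On $\X$, the map \eqref{eq:limit} adds $x_l$ to $x_j$ in each factor $q$ with $j,l\in S_q$, and is the identity in the other factors. Take powers, and use the density of the positive integers in $\Z_N$. For every link $j\to l$ inside $S_q$ and every $t\in\Z_q$, we obtain the elementary operation $x_j\leftarrow x_j+tx_l$ \emph{in the factor $q$ alone}. These operations generate a group $\mathcal U$ of maps of $\X$, each induced by an element of $\mathcal M$.

Commutators along paths give the elementary operations for all ordered pairs of distinct nodes in a $q$-component $C$. By (C3), $|C|\ge2$, so these operations act transitively on the vectors of a given norm in $\Q_q^C$. Thus \emph{two vectors of $\X$ whose corresponding parts have equal norms lie in the same $\mathcal U$-orbit.}

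Next let $\Gamma$ be an even cycle and put $J=I+A_\Gamma$. Consider $\Pi J$ on the factor of $\X$ that belongs to a prime $p\mid N$. If all nodes of $\Gamma$ are in $S_p$, they lie in one $p$-component. Then $\Pi J$ acts as $J$ on that part and as the identity on the other parts of this factor. Otherwise the links of $\Gamma$ inside $S_p$ form disjoint paths. Then $\Pi J$ acts on this factor as a product of the elementary operations along these links, and an element of $\mathcal U$ undoes it in this factor alone. So there is $M\in\mathcal M$ such that $J_\Gamma=M\Pi J$ acts on each part separately, either as the identity or as $J$. It acts as $J$ on every part whose component contains $\Gamma$. In particular, $J_\Gamma$ preserves the norm of any part that is a multiple of a coordinate vector.

\noindent(ii) \emph{The lists $H^0$ are free.} Call $w$ \emph{nondegenerate} if some play from $w$, possibly empty, reaches a vector $x$ at which each node $j$ can read a sum $s_j$ such that every part of $\Pi\xi$ is nonzero, where $\xi_j=x_j-s_j/D_j$.

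The given vector $u$ is nondegenerate. By Lemma~\ref{lem:max}, some $\ell_{j,F}^Tu$ is nonzero, so some node can change its value. A node with an out-neighbor that has held two different values has two different sums available. At least one of them differs from $D_jx_j$ and so changes its value. By strong connectivity we reach a moment at which all nodes have held two values, and then every $\xi_j$ can be made a nonzero rational.

There is also a nondegenerate vector $w^0\in\X$. Take $w^0=\Pi v$ with $v\in\Q^n$, the empty play, and any $F\in\mathcal F_j$ for each $j$. For $j\in S_q$, the $q$-adic component of $\xi_j$ is $v_j-D_j^{-1}\sum_{l\in F\cap S_q}v_l$. These finitely many linear forms are all nonzero for a generic $v$.

We claim that $H^0$ is free for every nondegenerate $w$. Let $Z$ be the set of $x\in\X$ such that $(x,H^0)$ is attainable from $w$. It is closed, and invariant under scalars, under $\mathcal U$, and under the maps $J_\Gamma$. If every node reads its sum $s_j$ for $k!$ further steps, its value becomes $s_j/D_j+b_j^{-k!}\xi_j$. Multiplying by $\lambda=N^{k!}$ and letting $k\to\infty$ shows that $\Pi\xi\in Z$.

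Given a vector of $Z$, we can divide the norm of any one part, say in $\Q_q^C$, by $q$ without changing the other norms. If $S_q=\V$, multiply by the scalar that is $q$ in the factor $q$ and $1$ elsewhere. Otherwise take an even cycle $\Gamma$ in $C$, an alternating vector $\sigma$ of $\Gamma$, and a node $j$ of $\Gamma$. Use $\mathcal U$ to make this part a multiple of $\sigma+qe_j$, and every other part a multiple of a coordinate vector. Then apply $J_\Gamma$. This has the desired effect because $J(\sigma+qe_j)=qJe_j$.

Multiplication by $1/N$ increases all nonzero norms. Starting from $\Pi\xi$, we therefore obtain every combination of nonzero norms. By (i) and closedness, $Z=\X$.

\noindent(iii) \emph{Enlarging free lists.} For each prime $q\mid N$ choose a node $j_q$. It is arbitrary if $S_q=\V$, and otherwise it lies on an even cycle $\Gamma$ inside $S_q$. Let $H$ be free for $u$, with $0$ in every list, and let $\alpha\in\Q_q$. We claim that $H$ stays free for $u$ when $\alpha$ is added to the list of $j_q$. Fix a target $x\in\X$.

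Suppose that $S_q=\V$, so that $\alpha\one\in\X$. By (ii) there are $\lambda_i\to0$ and plays from $\lambda_iw^0$ whose final vectors tend to $x-\alpha\one$. The positions $(\alpha\one+\lambda_iw^0,H)$ are attainable from $u$, because $H$ is free. Continue them by the same plays, shifted by the constant $\alpha$. The final vectors tend to $x$, and the values that $j_q$ held at the start tend to $\alpha$.

Suppose instead that $S_q\ne\V$. Let $J=I+A_\Gamma$, and let $\sigma$ be the alternating vector of $\Gamma$ with $\sigma_{j_q}=1$. Choose $v\in\X$ whose parts are multiples of coordinate vectors and have the same norms as those of $x$. By (i), $x=M'\Pi Jv$ for some $M'\in\mathcal M$. By \eqref{eq:limit}, $x=\lim_iM_iv$, where $M_i$ is a product of $k_i\to\infty$ matrices $\Delta(I+A_T)$ with rightmost factor $\Delta J$. The position $(\alpha\sigma+N^{k_i}v,H)$ is attainable from $u$. Since $J\sigma=0$, the corresponding $k_i$ steps lead from it to the current vector
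\[
N^{-k_i}M_i(\alpha\sigma+N^{k_i}v)=M_iv .
\]
These vectors tend to $x$, and the values that $j_q$ held at the start tend to $\alpha$. In both cases the claim follows by passing to the limit.

\noindent(iv) \emph{Distributing the values.} By (ii) and (iii), we can attain from $u$ the position with current vector $0$, with $0$ in every list, and with any prescribed finite subset of $\Q_q$ in the list of $j_q$, for all $q\mid N$ at once. Say that node $j$ \emph{can store} $\alpha$ if, for suitable prescribed subsets, finitely many steps from this position put $\alpha$ in the list of $j$ and end with current vector $0$. Finitely many such procedures can be run one after another.

Let $\alpha=\alpha_1+\dots+\alpha_s$ with $\alpha_i\in\Q_{q_i}$. Suppose that an out-neighbor $l$ of $j$ can store every element of each $\Q_{q_i}$. Let $j$ read from $l$, in this order,
\[
b_j^{s}\alpha_1,\ b_j^{s-1}\alpha_2,\ \dots,\ b_j\alpha_s,\qquad
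-\alpha_1,\ -b_j^{-1}\alpha_2,\ \dots,\ -b_j^{1-s}\alpha_s,
\]
while all other values read are $0$. Node $j$ holds $\alpha$ after $s$ steps and $0$ after $2s$ steps, so it can store $\alpha$. The case $s=1$ and strong connectivity show that every node can store every element of each $\Q_q$. The general case then shows that every node can store every element of $\Q_N$.

Hence the position with current vector $0$ and all lists equal to $(0,1,\dots,Q-1)$ is attainable from $u$. Take a sufficiently close approximating play from $\lambda u$. Its initial and final values lie in $\Z_N$, and every node has held a value in $r+Q\Z_N$ for each $r=0,\dots,Q-1$. These finitely many values are rationals with a common denominator coprime to $N$. Multiplication by that denominator permutes the classes modulo $Q$ and makes the play $Q$-complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
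(b) By the two propositions and linearity, every $u\in\Q^n$ can be played to a constant vector. Take a block whose matrix $W$ has the least possible rank, and suppose that this rank exceeds one. The image of $W^T$ contains $\one$ and a nonconstant rational vector $u$. Some block $W'$ satisfies $W'^Tu=c\one$. Then $W'^T$ annihilates the nonzero vector $u-c\one$ in the image of $W^T$. So the block with matrix $WW'$ has smaller rank, a contradiction. Thus $W$ is exact, and we may follow it by zero delays.

(a) It suffices to find $i\ne j$ such that $We_i\ne We_j$ for every block. Lemma~\ref{lem:block} then gives the first claim. It also shows that the vectors $y_0$ settled by some schedule lie in countably many proper subspaces, one for each block.

Suppose that (C1) fails, and let $q$ be a prime with $q\mid\kappa$ and $q\nmid N$. The group $\Z_0^n/\mathcal L$ has a nonzero homomorphism to $\Z/q\Z$. So there is $\phi\in\Z^n$ with $\ell^T\phi\equiv0\pmod q$ for all $\ell\in\mathcal L$, and with $\phi_i\not\equiv\phi_j\pmod q$ for some $i,j$. (This is a toppling invariant in the sense of sandpile theory \cite{Dhar}.) In a play from $\phi$ all denominators are coprime to $q$. By induction on \eqref{eq:play}, each node $l$ keeps the residue $\phi_l$, because its next value is congruent to $(\phi_l+D_l\phi_l)/b_l$. Hence $W^T\phi\equiv\phi\pmod q$, and $\phi^TW(e_i-e_j)\ne0$.

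Suppose that (C2) fails for a $q$-component $C$, and let $q^a$ be the exact power of $q$ in $N$. For the play that corresponds to a block, define matrices $U(t)$ by $u(t)=q^{-at}U(t)u(0)$. Their entries have denominators coprime to $q$. A value read with delay $\tau$ enters their recursion with the factor $q^{a\tau}$. Therefore
\[
U(t+1)\equiv\diag(q^a/b_l)\,(I+A_{T_t})\,U(t)\pmod q,
\]
where $T_t$ is the set of links read without delay. Modulo $q$, the diagonal factor is nonzero on $S_q$ and zero elsewhere. A walk inside $S_q$ that starts and ends in $C$ stays in $C$. So the $C\times C$ submatrix of $U(K)=q^{aK}W^T$ is congruent to the product of the $C\times C$ submatrices of the factors, and is invertible modulo $q$.

If $|C|\ge2$, any two rows of $W^T$ indexed by $C$ are therefore different. If $C=\{i\}$, then $S_q\ne\V$, and we take $j\notin S_q$. Row $j$ of $U(K)$ vanishes modulo $q$, and row $i$ does not.
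\end{proof}

\begin{exam}
Corollary~\ref{cor:iff} and Theorem~\ref{thm:main} decide the following fixed topologies.
\begin{itemize}
\item A directed ring has $\kappa=1$. It has an exact block for every $n$.
\item An undirected ring with $n\ge3$ nodes has $\kappa=n$ and $N=3$. It has an exact block if and only if $n$ is a power of three.
\item Consider the tree with two adjacent centers, each carrying $m\ge1$ leaves. Here $\kappa=1$. If $m$ is odd, then $S_2$ is the set of leaves. If $m$ is even, each $S_q$ is either the pair of centers or $\V$. So an exact block exists if and only if $m$ is even.
\item The five-node digraph in \cite[Example~2]{HC} has $S_2=\{3,4\}$, with no link between these nodes. It has no exact block.
\end{itemize}
\end{exam}

\begin{remark}\label{rem:gap}
Theorem~\ref{thm:main} does not decide networks that satisfy (C1) and (C2) but not (C3). In such a network, some prime $q$ has $S_q\ne\V$ and a $q$-component that contains cycles, all of odd length. The proof also gives no explicit bound on the length or the delays of an exact block.
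\end{remark}

\section{Handling Random Delays and Changing Links}\label{sec:random}

An exact block need not be known to the nodes, since it is enough that it occurs once. The analogous passage from deterministic to random gossip is noted in \cite{Shi}. We now allow arbitrary recipient sets $F_j[k]\subseteq\mathcal N_j^+$. As in \cite[Section~V]{HC}, node $j$ then uses the weight $1/(1+|F_j[k]|)$ at step $k$. The \emph{configuration} at step $k$ consists of all recipient sets and all delays of that step.

\begin{assum}
Let $\bar\tau\ge0$ be an integer.
\begin{enumerate}
\item[(B1)] The configurations at different steps are independent and identically distributed, and the delays have finite mean.
\item[(B2)] Every configuration with $F_j\in\mathcal F_j$ for all $j$ and with all delays at most $\bar\tau$ has positive probability.
\end{enumerate}
\end{assum}

On a fixed topology these assumptions hold for independent delays that are uniform on $\{0,\dots,\bar\tau\}$, the distribution used in the simulations of \cite{HC}. For independent geometric delays they hold for every $\bar\tau$.

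\begin{theorem}\label{thm:random}
Let the network satisfy (C1) and (C3). There is $\tau_0$, depending only on the network, such that the following holds under (B1) and (B2) with $\bar\tau\ge\tau_0$. Almost surely there is a finite time after which $\mu_j[k]=\mu^*$ for all nodes $j$ and all $y_0$.
\end{theorem}

\begin{proof}
Fix an exact block, and let $\tau_0$ be its largest delay. Extend the sequence of configurations to all $k\in\Z$. Let $E_k$ be the event that every message sent at a step $s<k$ has delay at most $k-1-s$, and that the block occurs starting at step $k$. Let $\theta$ be the largest delay in one configuration, with $\theta=0$ if nothing is sent. Then
\[
\Pr(E_0)=\Pr(\text{the block occurs at step }0)\prod_{r\ge0}\Pr(\theta\le r).
\]
This is positive, because every factor is positive and $\sum_r\Pr(\theta>r)<\infty$. By the ergodic theorem, some $E_k$ with $k\ge0$ occurs almost surely. At that time nothing is in transit, so $y[k]-\mu^*z[k]$ has zero sum by conservation of mass. The block annihilates this vector, and it stays zero afterwards.
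\end{proof}

On a fixed undirected or out-regular topology with independent geometric delays, there are thus only two possibilities. If the criterion of Corollary~\ref{cor:iff} holds, the protocol reaches the exact average in finite time almost surely. If it fails, then for almost every $y_0$ no realization of the delays does so. For the directed triangle, Example~\ref{ex:triangle} shows that $\tau_0=3$ suffices.

When the links may change as well, both obstructions disappear.

\begin{cor}\label{cor:all}
For every strongly connected digraph there is $\tau_0$ with the following property. Let the delays be independent and uniform on $\{0,\dots,\bar\tau\}$, with $\bar\tau\ge\tau_0$. Suppose that, independently of the delays and of all other choices, at each step either
\begin{enumerate}
\item[(i)] every node sends to one uniformly chosen out-neighbor, as in \cite{Kempe}; or
\item[(ii)] every link is present with a fixed probability $p\in(0,1)$, and every node sends on its links that are present.
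\end{enumerate}
Then, almost surely, all ratios equal the average after finitely many steps, for all $y_0$.
\end{cor}

\begin{proof}
Let $\mathcal F_j$ consist of the one-element subsets of $\mathcal N_j^+$. Then $N=2$ and $S_2=\V$. The vectors $e_j-e_l$, taken over all links, generate $\Z_0^n$, so $\kappa=1$. Both models satisfy (B1) and (B2) for this network.
\end{proof}

\begin{remark}
The delays are essential in Corollary~\ref{cor:all}. Without them, settling every $y_0$ requires a rank-one product of column stochastic matrices with positive diagonals that respect $\mathcal G$. By \cite[Propositions~2 and~3]{HSJ}, applied to the transposes, there is no such product if $\mathcal G$ has no even cycle or is a directed ring with $n\ge3$.
\end{remark}

\section{CONCLUSIONS}\label{sec:concl}

Time-varying delays can make ratio consensus with equal-splitting weights exact in finite time. On undirected graphs and out-regular digraphs we determined when this is possible, in terms of spanning tree counts and the prime factors of the numbers $1+D_j$. Whenever it is possible on these graphs, independent delays that are uniform on a large enough range achieve it almost surely. It remains open to decide the networks of Remark~\ref{rem:gap}, and to determine how the shortest exact block and the smallest sufficient delay bound grow with $n$.

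\end{document}
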